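# Worst-Case Limits of Conic Quadratic Models for Uncertainty in Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal, Bhadra, Bhattacharyya and Nemirovski (2012) train an SVM on $n$ uncertain observations by replacing the set of possible kernel matrices with norm-bounded combinations of $L$ base kernels. We determine how accurate such a replacement can be in the worst case. Accuracy is the factor by which a safe model overestimates the robust quadratic term of the SVM dual.

For every kernel that is bounded on the uncertainty sets, there exists a single kernel matrix with factor $O(\sqrt n)$. With $2\le L\le\exp(n)$ base kernels, the best worst-case factor is $\min\{\sqrt n,(n/\ln L)^{2/3}\}$, up to $O(\ln^3 n)$. Our main result is that general conic quadratic programs do essentially no better than one kernel. For every $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that, on some data set of each large size $n$, every safe conic quadratic model of size $\exp(n^\delta)$ loses a factor $n^{1/2-\varepsilon}$.

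The lower bounds are unconditional. They use congruent boxes as uncertainty sets, and a Gaussian kernel whose width is smaller than the boxes by a factor of order $\sqrt{\ln n}$. The upper bounds are existence results.

**Keywords:** robust optimization, kernel functions, safe approximation, extended formulations

## 1. Introduction

Given labels $y\in\{\pm1\}^n$ and a kernel matrix $\mathbf K$, the Support Vector Machine (SVM) is trained by solving

$$\max_{\alpha\in S_n}\ e^\top\alpha-\tfrac12\alpha^\top Y\mathbf KY\alpha,\qquad S_n=\{\alpha: 0\le\alpha_i\le C,\ y^\top\alpha=0\},\tag{1}$$

where $Y=\mathrm{diag}(y)$ and $C>0$. Suppose that observation $i$ is only known to lie in a nonempty set $U_i$. The robust counterpart of (1) then replaces the quadratic term by

$$h(\alpha)=\sup_{z_1\in U_1,\dots,z_n\in U_n}\ \sum_{i,j}\alpha_i\alpha_jy_iy_jK(z_i,z_j).\tag{2}$$

This function is convex, but it has no evident compact description. Ben-Tal et al. (2012) therefore substitute the set $\{\mathbf K_0+\sum_{l=1}^L\eta_l\mathbf K_l:\eta\ge0,\ \|\eta\|_p\le1\}$ for the set of possible kernel matrices. Here the base kernels $\mathbf K_l$ are positive semidefinite (psd), and we have absorbed the radius of the ball into them. This *affine model* replaces $h$ by

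$$g(\alpha)=\alpha^\top Y\mathbf K_0Y\alpha+\big\|(\alpha^\top Y\mathbf K_lY\alpha)_{l=1}^L\big\|_{p^*},\qquad 1/p+1/p^*=1.\tag{3}$$

They obtain a conic quadratic program and give a fast saddle point algorithm for it. Their base kernels are sampled, and the error of the substitution is not bounded.

We ask how small this error could be made by better base kernels, or by a different conic model altogether. There are three results.

1. If $K$ is bounded on the sets $U_i$, one suitably chosen kernel matrix approximates $h$ within a factor $O(\sqrt n)$ (Theorem 2).
2. In the worst case, $\exp(n^{1/4})$ base kernels improve on this by only a constant factor. Beyond that point, up to $L=\exp(n)$, the best factor is $(n/\ln L)^{2/3}$ up to logarithms (Theorems 2 and 3).
3. In the worst case, no safe conic quadratic model of size $\exp(n^{\delta(\varepsilon)})$ beats the factor $n^{1/2-\varepsilon}$. This holds even if the model is tailored to the data with unlimited computation (Theorem 4).

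Section 2 defines accuracy and introduces the hard data sets. Section 3 reviews earlier work. Section 4 treats the affine model, and Section 5 treats general conic models. Two technical proofs are given in the appendices.

### 1.1 Notation

The all-ones vector is $e$, the unit vectors are $e_i$, and $[n]=\{1,\dots,n\}$. For a set $A$, we write $\mathbf 1_A$ for its indicator, $\alpha(A)=\sum_{i\in A}\alpha_i$, and $\alpha_A$ for $\alpha$ with the entries outside $A$ set to zero. Unmarked norms are Euclidean. For a random variable $f$, we put $\|f\|_\ell=(\mathbb E|f|^\ell)^{1/\ell}$ and $f_-=\max\{-f,0\}$.

## 2. Motivation: Safe Models and Observations in Boxes

In the spirit of Ben-Tal et al. (2009), call a function $g$ *safe* if $g\ge h$ on $S_n$. Call it *$\rho$-tight*, for $\rho\ge1$, if $h\le g\le\rho h$ on $S_n$. Any two-sided multiplicative approximation of $h$ can be made safe by rescaling.

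Tightness controls the training problem on all subsamples, such as those used in cross-validation. For $I\subseteq[n]$ put

$$\mathrm{Opt}_I(g)=\sup\{e^\top\alpha-\tfrac12g(\alpha):\alpha\in S_n,\ \mathrm{supp}\,\alpha\subseteq I\}.$$

Replacing $\alpha$ by $\alpha/\rho$ shows that a $\rho$-tight $g$ satisfies

$$\mathrm{Opt}_I(h)/\rho\le\mathrm{Opt}_I(g)\le\mathrm{Opt}_I(h).\tag{4}$$

In the protein application of Ben-Tal et al. (2012), each coordinate is known up to a resolution, so $U_i$ is a box. Our lower bounds use the same kind of uncertainty.

Consider finitely many variables, each with a finite range. Encode a partial assignment by a vector $\psi$ with one coordinate per pair (variable, value). An assigned variable has $+1$ at its value and $-1$ at its other values. An unassigned variable has zeros. Two partial assignments *conflict* if they give some variable different values. A *clique* is a set of partial assignments without conflicts.

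A list of at most $n/2$ partial assignments defines a *box data set* of size $n$ as follows.

- Each listed assignment $\psi$ gives a positive example with centre $2\psi$.
- The remaining examples are negative, with centres $(4j+2)e_1$ for $j=1,2,\dots$
- Each $U_i$ is the $\ell_\infty$ ball of radius $1$ about its centre.
- The kernel is $K(z,z')=\exp(-\|z-z'\|^2\ln n)$.

All box data sets below have dimension at most $n$.

**Lemma 1** *In a box data set with $n\ge2$, let $\alpha\ge0$ and $y^\top\alpha=0$.*

*(a) For every clique $B$, we have $h(\alpha)\ge\alpha(B)^2+(e^\top\alpha)^2/(8n)$.*

*(b) If $w\ge1$ and every clique in $\mathrm{supp}\,\alpha$ has at most $w$ members, then $h(\alpha)\le(w+1)\|\alpha\|^2$.*

**Proof** The boxes of a clique have a common point. Boxes of conflicting assignments are at distance at least $2$. So are a negative box and any other box.

For (a), place the members of $B$ at a common point. In (2), terms within a class are nonnegative, and kernel values between classes are at most $n^{-4}$. Each class has total weight $a=e^\top\alpha/2$, and the diagonal terms of the negative class sum to at least $a^2/n$. Hence $h(\alpha)\ge\alpha(B)^2+a^2/n-2a^2/n^4$, which gives (a).

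For (b), fix any $z_1,\dots,z_n$. The examples of $\mathrm{supp}\,\alpha$ at distance less than $1$ from $z_i$ are pairwise at distance less than $2$. They therefore form a clique or consist of one negative example. All other kernel values in row $i$ are at most $1/n$. Thus the absolute row sums on the support are at most $w+1$, and this bounds the largest eigenvalue. ∎

## 3. Related Work

When uncertain data enter a conic quadratic constraint affinely, good semidefinite approximations are known for many uncertainty sets (Ben-Tal et al., 2002, 2009). A nonlinear kernel destroys this affine dependence. Couellan and Jan (2017) bound feature uncertainty for robust nonlinear SVMs. Aigner et al. (2025) reduce a given set of matrix scenarios by clustering. The general tool for approximating (2) by one quadratic form is John's ellipsoid theorem, which gives a factor $O(n)$.

The closest results concern linear programs for cliques and stable sets. For a fixed graph, a small linear program achieves factor $O(\sqrt n)$ (Feige and Jozeph, 2014; Bazzi et al., 2015). The greedy partition in Theorem 2 adapts that idea. Bazzi et al. also show that a constant factor can require superpolynomial size. The polynomial inapproximability bounds of Braun et al. (2012) and Braverman and Moitra (2013) require one program to serve all graphs, so they do not apply to a model tailored to its data.

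Our main proof uses slack matrices (Yannakakis, 1991) and the consistency graph of Feige et al. (1996). It follows the strategy of Chan et al. (2013) and Kothari et al. (2017), which converts locally consistent distributions into lower bounds for all small linear programs. Their constructions enlarge a Boolean instance by a factor that grows with its number of variables. That is too costly for the exponent $1/2$. The key step here is Proposition 6. It holds over large alphabets, and the number of copies of each variable is independent of the number of variables and only polylogarithmic in the alphabet size.

Its proof combines three known ideas:

- the pointer-and-shift construction of Sherstov (2011);
- density-restoring partitions (Göös et al., 2016, 2017);
- level inequalities for global functions (Keevash et al., 2024; Keller et al., 2023).

Fei et al. (2025) use the last two together in streaming lower bounds. We prove the versions that we need.

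## 4. Accuracy of the Affine Uncertainty Set Model

In this section all of $\mathbf K_0,\dots,\mathbf K_L$ may be arbitrary psd matrices. Constants hidden in $O(\cdot)$ are absolute.

### 4.1 Construction of Base Kernels

**Theorem 2** *Let $n\ge4$, and suppose that $\sup_{z\in U_i}K(z,z)<\infty$ for all $i$.*

*(a) There is a psd matrix $\mathbf K_0$ such that $\alpha^\top Y\mathbf K_0Y\alpha$ is $200\sqrt n$-tight.*

*(b) For $2\le L\le\exp(n)$, some model (3) with $p=1$ is $O\big((n/\ln L)^{2/3}\ln^3n\big)$-tight.*

**Proof** Let $\Phi$ be a feature map of $K$, put $V_i=y_i\Phi(U_i)$, and fix $c_i\in V_i$. For $\alpha\ge0$ define

$$c(\alpha)=\sum_i\alpha_ic_i,\qquad \nu(\alpha)=\sup\Big\{\Big\|\sum_i\alpha_iv_i\Big\|:v_i\in V_i-V_i\Big\}.$$

Then $\max\{\|c\|,\nu/2\}\le\sqrt h\le\|c\|+\nu$. So if $\nu^2\le G\le\rho_0\nu^2$, the function $2\|c\|^2+2G$ is $(2+8\rho_0)$-tight. It suffices to approximate $\nu^2$.

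Discard coordinates with $\nu(e_i)=0$, and rescale the others so that $\nu(e_i)=1$. The sets $V_i-V_i$ are symmetric and contain $0$. Giving disjoint blocks $A_j$ independent random signs therefore shows that

$$\sum_j\nu(\alpha_{A_j})^2\le\nu(\alpha)^2.\tag{5}$$

In particular, $\|\alpha\|\le\nu(\alpha)$.

Let $\mathcal P=\{a\ge0:a^\top\alpha\le\nu(\alpha)\text{ for all }\alpha\ge0\}$. This is a compact subset of $[0,1]^n$, closed under decreasing entries towards zero. For each unit vector $w$, it contains the vector with entries $\sup_{v\in V_i-V_i}\langle v,w\rangle$. Hence $\nu(\alpha)=\max_{a\in\mathcal P}a^\top\alpha$. For nonempty $A$, let $\theta_A$ be the largest $\theta$ with $\theta\mathbf 1_A\in\mathcal P$.

Fix an integer $s\ge1$. Repeatedly remove from the remaining indices an $s$-element set $A_j$ for which $\theta_j:=\theta_{A_j}$ is largest. When fewer than $s$ indices remain, they form a last block with $\theta_j=0$. By (5),

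$$Q(\alpha):=\sum_j\theta_j^2\,\alpha(A_j)^2\le\nu(\alpha)^2.$$

Take $a\in\mathcal P$, and call $i\in A_j$ *light* if $a_i\le2\theta_j$. By Cauchy–Schwarz, the light indices contribute at most $2\sqrt{(n/s)Q(\alpha)}$ to $a^\top\alpha$.

For $r\ge0$, let $E_r$ consist of the other indices with $2^{-r-1}<a_i\le2^{-r}$. We claim that $|E_r|<s$. Let $A_j$ be the first block meeting $E_r$. Then $\theta_j<2^{-r-1}$, and all of $E_r$ was available when $A_j$ was chosen. Since $2^{-r-1}\mathbf 1_{E_r}\in\mathcal P$, an $s$-element subset of $E_r$ would have been a better choice. This proves the claim.

(a) The sets $E_r$ together contribute at most $\sum_r2^{-r}\sqrt s\,\|\alpha\|=2\sqrt s\,\|\alpha\|$. Consequently

$$\nu^2\le8(n/s)Q+8s\|\alpha\|^2\le8(n/s+s)\nu^2.$$

Take $s=\lceil\sqrt n\rceil$. Every psd quadratic form can be written as $\alpha^\top Y\mathbf K_0Y\alpha$, so (a) follows.

(b) If $L<n$, use (a). Otherwise put $t=\lfloor\ln L/\ln n\rfloor$ and $s=\lceil(nt^2)^{1/3}\rceil\ge t$. Define

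$$\mu(\alpha)=\max_{1\le|A|\le t}\theta_A\,\alpha(A).$$

Then $\max_i\alpha_i\le\mu\le\nu$, and $\mu^2$ is a maximum of at most $n^t\le L$ psd forms.

Splitting $E_r$ into sets of size at most $t$ bounds its contribution by $2\lceil s/t\rceil\mu$. The levels with $2^{-r}<1/n$ together contribute at most $\mu$. Hence

$$\nu^2\le8(n/s)Q+O\big((s/t)^2\ln^2n\big)\mu^2\le O\big((n/t)^{2/3}\ln^2n\big)\nu^2.$$

Since $t\ge\ln L/(2\ln n)$, this proves (b). ∎

### 4.2 A Lower Bound for Every Choice of Base Kernels

We use the following consequence of Giné et al. (2000, Proposition 3.1). If $\xi_u$ are independent centred random vectors in a Euclidean space and $s\ge1$, then

$$\Big(\mathbb E\Big\|\sum_u\xi_u\Big\|^{2s}\Big)^{1/s}\le O(1)\Big[\sum_u\mathbb E\|\xi_u\|^2+s\sup_{\|w\|=1}\sum_u\mathbb E\langle w,\xi_u\rangle^2+s^2\big(\mathbb E\max_u\|\xi_u\|^{2s}\big)^{1/s}\Big].\tag{6}$$

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For $n\ge4$ and $2\le L\le\exp(n)$, there is a box data set of size $n$ on which every $\rho$-tight model (3), for any $p\in[1,\infty]$, has*

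$$\rho\ge c\min\{\sqrt n,\ (n/\ln L)^{2/3}\}.$$

**Proof** Let $\varphi$ be this minimum, $r=\lfloor\varphi\rfloor$ and $b=\lfloor n/(2r)\rfloor$. The positive examples are the $br$ assignments "variable $u$ has value $j$", for $u\in[b]$ and $j\in[r]$.

Extend $\beta\in\mathbb R^{br}$ to $\alpha(\beta)$ by spreading the total $e^\top\beta$ equally over the negative examples. Then $\|\alpha(\beta)\|^2\le2\|\beta\|^2$. Put

$$Q_l(\beta)=\alpha(\beta)^\top Y\mathbf K_lY\alpha(\beta),\qquad s=\min\{p^*,\ln(L+2)\},\qquad F(\beta)=\|(Q_l(\beta))_{l=0}^L\|_s.$$

Comparing norms gives $g(\alpha(\beta))/2\le F(\beta)\le3g(\alpha(\beta))$. By homogeneity, $h\le g\le\rho h$ holds at $\alpha(\beta)$ for every $\beta\ge0$. Lemma 1(b) now gives

$$F(\beta)=O(\rho w\|\beta\|^2)\quad\text{if the support of }\beta\text{ involves }w\text{ variables.}\tag{7}$$

This extends to signed $\beta$ by splitting it into positive and negative parts.

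Choose $j_1,\dots,j_b$ independently and uniformly, and let $B=\{(u,j_u):u\in[b]\}$. By Lemma 1(a), $F(\mathbf 1_B)\ge b^2/2$.

Write $Q_l(\beta)=\|\Psi_l\beta\|^2$. Let $\lambda_{lu}$ be the largest eigenvalue of $Q_l$ on the $r$ coordinates of variable $u$. Applying (6) to the vectors $\Psi_le_{uj_u}$, after subtracting their means, yields

$$(\mathbb EQ_l(\mathbf 1_B)^s)^{1/s}\le O(1)\Big[Q_l(e/r)+\frac1r\sum_{u,j}Q_l(e_{uj})+\frac sr\sum_u\lambda_{lu}+s^2\Big(\frac1r\sum_{u,j}Q_l(e_{uj})^s\Big)^{1/s}\Big].$$

Take $\ell_s$ norms over $l$. The left side becomes $(\mathbb EF(\mathbf 1_B)^s)^{1/s}\ge b^2/2$. By (7), the first, second and fourth terms become $O(\rho b^2/r)$, $O(\rho b)$ and $O(\rho s^2b^{1/s})$.

For the third term, let $\gamma$ be a standard Gaussian vector on the coordinates of $u$. Then $Q_l(\gamma)$ is at least $\lambda_{lu}$ times the square of a standard normal variable. Gaussian moment estimates and (7) give

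$$s\,\|(\lambda_{lu})_l\|_s\le O(1)\,(\mathbb EF(\gamma)^s)^{1/s}=O(\rho(r+s)).$$

So the third term is $O(\rho(b+bs/r))$.

We have $bs/r\le b^2/r+s^2$. We also have $s^2b^{1/s}=O(b+s^2)$, as one sees by treating $s\le2$, $2<s<\ln b$ and $s\ge\ln b$ separately. Therefore $b^2=O(\rho)(b^2/r+b+s^2)$, and

$$\rho=\Omega\big(\min\{r,\ b,\ b^2/\ln^2L\}\big).$$

Since $r\ge\varphi/2$ and $b\ge n/(4\varphi)$, all three quantities are $\Omega(\varphi)$. ∎

In particular, a constant factor can require $\exp(\Omega(n))$ base kernels.

## 5. A Lower Bound for General Conic Models

Theorem 3 exploits the special form of (3). A conic program with auxiliary variables can represent exponentially many scenarios compactly, so a different argument is needed.

### 5.1 Assumptions

A *$(\sigma,D)$-model* is a function

$$g(\alpha)=\inf\{\tau:\ \exists u\ \text{ such that }\ \mathcal A_j(\alpha,\tau,u)\in\mathcal Q_j,\ j=1,\dots,\sigma\},$$

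where the $\mathcal A_j$ are affine maps and the $\mathcal Q_j\subseteq\mathbb R^D$ are arbitrary convex sets. The number of auxiliary variables is unrestricted. All coefficients may depend on the data set in any way.

An $\ell_p$ norm constraint splits into three-dimensional ones by introducing partial norms; see Ben-Tal and Nemirovski (2001) for $p=2$. Thus a conic quadratic model of size $\sigma$, meaning total cone dimension $\sigma$, is an $(O(\sigma),3)$-model. The definition also covers exponential cones, power cones and semidefinite blocks of order at most $\sqrt D$.

**Theorem 4** *For every $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that, for all sufficiently large $n$, some box data set of size $n$ has the following property. If $C\ge1$ and $g$ is a safe $(\sigma,D)$-model with $\sigma\le\exp(n^\delta)$ and $D\le n^\delta$, then some subsample $I$ satisfies*

$$\mathrm{Opt}_I(h)>0\qquad\text{and}\qquad\mathrm{Opt}_I(g)\le n^{-1/2+\varepsilon}\,\mathrm{Opt}_I(h).$$

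*In particular, $g$ is not $\rho$-tight for any $\rho<n^{1/2-\varepsilon}$.*

By (4) and Theorem 2, an ordinary SVM with one fixed kernel matrix loses at most $200\sqrt n$ on every subsample. The exponent $1/2$ is therefore optimal.

### 5.2 Locally Positive Measures

Let $q$ be prime, and let $\zeta$ be a primitive complex $q$th root of unity. For $\pi:\mathbb F_q^m\to\mathbb R$ put $\hat\pi(u)=\sum_z\pi(z)\zeta^{\langle u,z\rangle}$. Call $\pi$ *$d$-local* if

- $|\hat\pi(u)|\le1$ for all $u$, and
- its marginal $\pi_J$ on every set $J$ of at most $d$ coordinates is a probability distribution.

The function $\pi$ itself may take negative values.

The next lemma is a form of a standard construction (Grigoriev, 2001; Schoenebeck, 2008; Tulsiani, 2009; Bhaskara et al., 2012).

**Lemma 5** *Fix an integer $t\ge8$, and let $q$ be a sufficiently large prime. Put*

$$k=t^2,\qquad M=q^{k-t},\qquad m=kq^{5t},$$

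*and let $d$ be an integer with $k\le d\le q^t/2$. There are $M$ constraints $z_{\Gamma_c}\in\mathcal C_c$ on $z\in\mathbb F_q^m$, with $|\Gamma_c|=k$ and $|\mathcal C_c|=q^t$, and a $d$-local $\pi$, such that:*

*(a) every $z$ satisfies fewer than $m$ constraints;*

*(b) $\pi_{\Gamma_c}$ is uniform on $\mathcal C_c$ for every $c$.*

**Proof** See Appendix B. ∎

We hide these constraints by making $N$ copies of each variable. Let $\Omega=[N]\times\mathbb F_q$. An element $\omega=(r,s)\in\Omega^m$ specifies a pointer $r_i$ and a shift $s_i$ for each $i$. For a table $x\in\mathbb F_q^{m\times N}$, write $x_r=(x_{i,r_i})_{i\in[m]}$. For a real matrix $Z$ with rows $\omega$ and columns $x$, define

$$\Lambda(Z)=\mathbb E_{\omega,x}\big[q^m\pi(x_r+s)\,Z(\omega,x)\big],\tag{8}$$

where $\omega$ and $x$ are independent and uniform. Although $\pi$ is signed, $\Lambda$ is almost nonnegative on nonnegative matrices of low rank.

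**Proposition 6** *Let $\ell\ge4$ be even, $d\ge\ell\log_2(128q)$ and $N\ge100(d\ell)^4$, and let $\pi$ be $d$-local. If $Z$ has entries in $[0,1]$ and rank at most $R$, then for every $\eta\in(0,1]$,*

$$\Lambda(Z)\ge-R\eta-(3/\eta)^R\,2^{1-\ell/2}.$$

**Proof** See Appendix A. ∎

### 5.3 Proof of Theorem 4

**Parameters.** Put $t=\lceil4/\varepsilon\rceil$, $k=t^2$ and $\delta=1/(40t^3)$. In this proof, asymptotic constants may depend on $t$. By Bertrand's postulate there is a prime $q$ with $2q^{2k}\le n<2(2q)^{2k}$. Set

$$N=\lfloor q^{1/t}\rfloor,\qquad\ell=2\lceil q^{1/(9t)}\rceil,\qquad d=\lceil\ell\log_2(128q)\rceil.$$

For large $n$, the hypotheses of Lemma 5 and Proposition 6 hold. Moreover $\ell$ has order $n^{1/(18t^3)}$, so $n^{2\delta}=o(\ell)$.

**The data set.** The variables are the entries of the table $x$. For each constraint $c$, each $r\in[N]^{\Gamma_c}$ and each $a\in\mathbb F_q^{\Gamma_c}$, include the partial assignment

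$$(c,r,a):\qquad x_{i,r_i}=a_i\quad(i\in\Gamma_c).$$

There are $MN^kq^k\le q^{2k}\le n/2$ of these. For each table $x$, the assignments that agree with $x$ form a clique $B_x$.

For $\omega=(r,s)\in\Omega^m$, let

$$A_\omega=\{(c,r_{\Gamma_c},a):\ c\in[M],\ a+s_{\Gamma_c}\in\mathcal C_c\}.$$

Then $|A_\omega|=q^k$. Let the subsample $I_\omega$ consist of $A_\omega$ and the first $q^k$ negative examples.

**The true value is large.** A clique in $A_\omega$ has at most one member per constraint, and it extends to a table $x$. The vector $x_r+s$ satisfies every constraint represented in the clique. By Lemma 5(a), the clique has fewer than $m$ members. Taking $\alpha=\mathbf 1_{I_\omega}/m\in S_n$ and using Lemma 1(b), we obtain

$$\mathrm{Opt}_{I_\omega}(h)\ge q^k/m\qquad\text{for every }\omega.\tag{9}$$

**Some model value is small.** Suppose, for a contradiction, that $\mathrm{Opt}_{I_\omega}(g)>2q^{2t}+1$ for every $\omega$. Choose feasible points $\xi_\omega=(\alpha_\omega,\tau_\omega,u_\omega)$ of the model, with $\alpha_\omega\in S_n$ supported on $I_\omega$ and

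$$e^\top\alpha_\omega-\tau_\omega/2\ge2q^{2t}+1.\tag{10}$$

Put $\lambda=2q^t$, and define

$$f_x(\alpha,\tau,u)=\tau/2-\lambda\,\alpha(B_x)+\lambda^2/2,\qquad Z(\omega,x)=f_x(\xi_\omega).$$

By safety and Lemma 1(a), $f_x\ge\frac12(\alpha(B_x)-\lambda)^2\ge0$ at every feasible point with $\alpha\in S_n$. The same lemma and (10) give

$$(e^\top\alpha_\omega)^2/(8n)\le\tau_\omega\le2e^\top\alpha_\omega.$$

Hence $\tau_\omega\le32n$ and $0\le Z\le17n$.

For fixed $\omega$, the vector $x_r+s$ is uniform when $x$ is. So $\mathbb E_x[q^m\pi(x_r+s)]=1$. By Lemma 5(b), every $v\in A_\omega$ satisfies

$$\mathbb E_x\big[q^m\pi(x_r+s)\,\mathbf 1_{B_x}(v)\big]=q^{-t}.\tag{11}$$

Since $\alpha_\omega(A_\omega)=e^\top\alpha_\omega/2$, it follows from (10) that

$$\Lambda(Z)=\mathbb E_\omega[\tau_\omega/2-e^\top\alpha_\omega]+2q^{2t}\le-1.\tag{12}$$

We next decompose $Z$. Replace each $\mathcal Q_j$ by the polytope $\mathrm{conv}\{\mathcal A_j(\xi_\omega):\omega\in\Omega^m\}\subseteq\mathcal Q_j$. Together with the $2n+2$ inequalities describing $S_n$, this defines a polyhedron that contains every $\xi_\omega$ and on which every $f_x$ is nonnegative.

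By the affine Farkas lemma, $f_x$ is a nonnegative constant plus a nonnegative combination of the slacks of the inequalities defining this polyhedron. The terms belonging to constraint $j$ sum to an affine function of $\mathcal A_j(\xi)\in\mathbb R^D$. Thus $Z$ is a sum of $\sigma'=\sigma+2n+3$ nonnegative matrices, each of rank at most $R=D+1$. Each has entries at most $17n$.

Apply Proposition 6 to each summand divided by $17n$, with $\eta=1/(68nR\sigma')$. This gives

$$\Lambda(Z)\ge-\tfrac14-17n\sigma'(3/\eta)^R\,2^{1-\ell/2}\ge-\tfrac14-\exp(O(n^{2\delta}))\,2^{-\ell/2}>-\tfrac12\tag{13}$$

for large $n$, contradicting (12).

Therefore $\mathrm{Opt}_{I_\omega}(g)\le3q^{2t}$ for some $\omega$. The bound (9) exceeds $3q^{2t}$ by the factor $q^{k-7t}/(3k)$. This factor has order $n^{1/2-7/(2t)}$, so it is at least $n^{1/2-\varepsilon}$ for large $n$. The claim about tightness follows from (4). ∎

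### 5.4 Remarks

**Linear programs for a fixed graph.** The proof also shows that the exponent in the $O(\sqrt n)$ linear programming bound quoted in Section 3 is optimal. Join two positive examples when they do not conflict. Let $P$ be a projection of a polyhedron with at most $\exp(n^\delta)$ inequalities, and suppose that $P$ contains all clique indicators of this graph.

Suppose that $w(A_\omega)\le M-1$ for all $w\in P$ and all $\omega$. By Farkas' lemma, $Z(\omega,x)=M-1-|A_\omega\cap B_x|$ is then a sum of at most $\exp(n^\delta)+1$ nonnegative matrices of rank one. But (11) gives $\Lambda(Z)=-1$, contradicting the estimate (13). So on some induced subgraph, $P$ overestimates the clique number by a factor at least $(M-1)/m\ge n^{1/2-\varepsilon}$.

**Scope.** Our results concern the robust counterpart of the SVM dual, which is the formulation of Ben-Tal et al. (2012). They do not concern the worst-case hinge loss in the primal. Theorem 2 gives no efficient procedure for finding its kernels. The lower bounds use boxes wider than the kernel by a factor of order $\sqrt{\ln n}$, and say nothing about very small perturbations. Theorem 4 does not cover semidefinite blocks of unrestricted order.

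## 6. Conclusion

We studied the loss incurred when uncertainty in the observations is replaced by a compact convex model. For bounded kernels, a factor of order $\sqrt n$ is always attainable with one kernel matrix. For a Gaussian kernel on boxes, in the worst case, $\exp(n^{1/4})$ base kernels do not improve that order, and conic quadratic programs of polynomial size do not improve its exponent. A better exponent for such models therefore needs further assumptions on the kernel or on the uncertainty sets. We leave open whether general semidefinite programs of polynomial size can do better on box data sets.

## Appendix A. Proofs for Locally Positive Measures

### A.1 A Moment Lemma

Let $X_1,X_2,\dots$ be finitely many independent random variables with finite ranges. A *degenerate sum of order $j$* is a sum $f=\sum_{|I|=j}f_I(X_I)$ in which each $f_I$ has mean zero in each of its arguments. Put

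$$W(f)=\max_{J,\,v}\ \sum_{I\supseteq J}\mathbb E[f_I^2\mid X_J=v],$$

where $J=\emptyset$ is allowed. The following is a crude Rosenthal-type inequality; compare Giné et al. (2000).

**Lemma 7** *For every even $\ell\ge2$, a degenerate sum of order $j$ satisfies $\|f\|_\ell\le(j\ell)^j\sqrt{W(f)}$, where $0^0=1$.*

**Proof** The case $j=0$ is trivial. Give each pair $(i,v)$ the mass $\Pr(X_i=v)$. Define a function of $j$ such pairs by

$$F((i_1,v_1),\dots,(i_j,v_j))=|f_{\{i_1,\dots,i_j\}}(v_1,\dots,v_j)|$$

when $i_1<\dots<i_j$, and by zero otherwise. Fixing any of the arguments and integrating $F^2$ over the others gives at most $W=W(f)$.

Expand $\mathbb Ef^\ell$. Each term partitions its $j\ell$ argument positions according to equality of indices. A term vanishes if its partition has a singleton. There are at most $(j\ell)^{j\ell}$ partitions. The terms with a given partition contribute at most $\int F_1\cdots F_\ell$, where there is one integration variable per class and each $F_i$ is a copy of $F$ on distinct variables. It suffices to bound this integral by $W^{\ell/2}$ when there are no singletons.

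After the first $i$ factors, call a variable *open* if it has occurred once, and *closed* if it has occurred at least twice. Set $\Theta_0=1$ and

$$\Theta_i=\int_{\rm closed}\Big(\int_{\rm open}(F_1\cdots F_i)^2\Big)^{1/2}.$$

Let $u$ denote the variables occurring for the first time in $F_i$, and $v$ those occurring there for the second time. Let $w$ denote the variables that are open both before and after step $i$. With $P=F_1\cdots F_{i-1}$, Cauchy–Schwarz in $v$ gives

$$\Theta_i=\int_{\text{closed before }i}\int\Big(\int P^2\,dw\Big)^{1/2}\Big(\int F_i^2\,du\Big)^{1/2}dv\le\sqrt W\,\Theta_{i-1}.$$

At the end all variables are closed, so $\int F_1\cdots F_\ell=\Theta_\ell\le W^{\ell/2}$. ∎

### A.2 A Level Inequality

Consider functions on a finite power of $\Omega$, with the uniform measure. Let $\mathsf E_i$ average over $\omega_i=(r_i,s_i)$, let $\mathsf S_i$ average over $s_i$ alone, and put $\Delta_i=\mathrm{Id}-\mathsf S_i$. Define

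$$a_I=\prod_{i\in I}\Delta_i\prod_{i\notin I}\mathsf E_i\ a.$$

The maps $a\mapsto a_I$ are orthogonal projections with mutually orthogonal ranges. The function $a_I$ depends only on $\omega_I$, and it has mean zero in each $s_i$ with $i\in I$.

Call $a$ *spread* if $0\le a\le2^\ell$, $\mathbb Ea=1$, and $\mathbb E[a\mid\omega_J]\le2^{|J|}$ everywhere, for every $J$.

**Lemma 8** *If $\ell\ge4$ is even, $a$ is spread and $j\ge1$, then $W\big(\sum_{|I|=j}a_I\big)\le4(j\ell)^{2j}$.*

**Proof** Denote the left side by $W$, and let $(J,v)$ attain the maximum that defines it. On the coordinates outside $J$, put

$$f=\sum_{I\supseteq J,\ |I|=j}a_I(v,\cdot),\qquad b=\Big(\prod_{i\in J}\Delta_i\,a\Big)(v,\cdot).$$

Then $f$ is an orthogonal projection of $b$, so $W=\mathbb Ef^2=\mathbb E[bf]$. Also, $f$ is a degenerate sum of order $j-|J|$ with $W(f)\le W$.

The function $b$ is a signed sum of $2^{|J|}$ averages of sections $a(v',\cdot)$. Each section is nonnegative, with mean at most $2^{|J|}$ and supremum at most $2^\ell$. Its $L_{\ell/(\ell-1)}$ norm is therefore at most $2^{|J|+1}$. Hölder's inequality and Lemma 7 give

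$$W\le2\cdot4^{|J|}(j\ell)^{j-|J|}\sqrt W\le2(j\ell)^j\sqrt W.\qquad∎$$

### A.3 Proof of Proposition 6

For $a:\Omega^m\to\mathbb R$ define

$$(Ta)(x)=\sum_z\pi(z)\,\mathbb E_r\,a(r,z-x_r).$$

By (8), the matrix $a\otimes b$ with entries $a(\omega)b(x)$ satisfies $\Lambda(a\otimes b)=\mathbb E_x[b\cdot Ta]$.

**Step 1: an $L_2$ estimate.** Write $a(r,s)=\sum_u\hat a(r,u)\zeta^{\langle u,s\rangle}$. The characters $x\mapsto\zeta^{-\langle u,x_r\rangle}$ are distinct for distinct pairs $(u,r_I)$, where $I=\mathrm{supp}\,u$. The corresponding coefficient of $Ta$ is $\hat\pi(u)N^{-|I|}\,\mathbb E[\hat a(r,u)\mid r_I]$. Parseval's identity and Jensen's inequality yield

$$\|Ta\|_2^2\le\sum_uN^{-|\mathrm{supp}\,u|}\,\mathbb E_r|\hat a(r,u)|^2\le\|a\|_2^2.\tag{14}$$

**Step 2: a spread function with some coordinates fixed.** Let $|H|\le\ell$, and let $\iota=(Nq)^{|H|}\mathbf 1\{\omega_H=(r^0,s^0)\}$. Let $a$ be a spread function of the coordinates outside $H$. We show that

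$$\mathbb E\,(T(\iota a))_-\le2\cdot4^{-\ell}.\tag{15}$$

The definition of $T$ gives $T\mathsf S_i=T\mathsf E_i$. Expanding $\mathrm{Id}=\Delta_i+\mathsf S_i$ for each $i\notin H$, we obtain

$$T(\iota a)=\sum_{I\cap H=\emptyset}T(\iota a_I).$$

First consider the terms with $|I|>d-\ell$. The sum of the corresponding functions $\iota a_I$ has squared norm at most $(Nq)^\ell\|a\|_2^2\le(2Nq)^\ell$. All its frequencies have more than $d-\ell$ nonzero entries. By (14), its image under $T$ has norm at most

$$N^{-(d-2\ell)/2}(2q)^{\ell/2}\le4^{-\ell},\tag{16}$$

because $N^{d-2\ell}\ge2^{d-2\ell}\ge(32q)^\ell$.

For the remaining terms, condition on the rows of $x$ in $H$, and put $z^0=(x_{i,r_i^0}+s_i^0)_{i\in H}$. When $|I|\le d-\ell$, the marginal $\pi_{H\cup I}$ is a probability distribution. If $\pi_H(z^0)=0$, all these terms vanish. Otherwise, let $\mu_I$ be the conditional law of $z_I$ under $\pi_{H\cup I}$, given $z_H=z^0$. For $J\subseteq I$, the marginal of $\mu_I$ on $J$ is $\mu_J$. The remaining terms sum to

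$$q^{|H|}\pi_H(z^0)\Big(1+\sum_{j=1}^{d-\ell}f_j\Big),\tag{17}$$

where

$$f_j=\sum_{|I|=j}\ \sum_{r_I\in[N]^I}N^{-j}\,\mathbb E_{z\sim\mu_I}\,a_I\big(r_I,(z_i-x_{i,r_i})_{i\in I}\big).$$

Each $f_j$ is a degenerate sum of order $j$ in the independent entries of $x$ outside the rows $H$.

To bound $W(f_j)$, fix the entries $x_{i,r_i}$ for $i\in J$. Only sets with at most one entry per row can contribute. Apply Jensen's inequality to $\mathbb E_{z\sim\mu_I}$. Averaging over the unfixed entries and pointers makes $\omega_{I\setminus J}$ uniform and independent of $z$. The relevant sum of conditional second moments is therefore at most

$$N^{-2j}N^{j-|J|}\ \mathbb E_{z\sim\mu_J}\sum_{I\supseteq J,\ |I|=j}\mathbb E\big[a_I^2\ \big|\ \omega_i=(r_i,z_i-x_{i,r_i}),\ i\in J\big].$$

By Lemma 8, $W(f_j)\le4N^{-j}(j\ell)^{2j}$. Lemma 7 and the bound $\sqrt N\ge10(d\ell)^2$ then give $\|f_j\|_\ell\le2\cdot10^{-j}$.

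Hence $f=\sum_jf_j$ has $\|f\|_\ell\le1/4$, and

$$\mathbb E(1+f)_-\le\mathbb E|f|^\ell\le4^{-\ell}.$$

The prefactor in (17) is nonnegative, and it has mean $1$ because $z^0$ is uniform. Together with (16), this proves (15).

**Step 3: arbitrary sets.** We claim that every $A\subseteq\Omega^m$ satisfies

$$\mathbb E\,(T\mathbf 1_A)_-\le2^{1-\ell/2}.\tag{18}$$

While the remaining part $A'$ of $A$ has measure $\beta\ge2^{-\ell}$, do the following. Choose a slice $\{\omega_H=v\}$ on which $A'$ has relative density at least $2^{|H|}\beta$, with $|H|$ as large as possible. The choice $H=\emptyset$ always qualifies. Remove the intersection of $A'$ with this slice.

Necessarily $|H|\le\ell$. Divide the indicator of the removed piece, viewed on the slice, by its relative density. The resulting function $a$ has mean $1$ and is at most $2^\ell$. It is spread, since a conditional mean above $2^{|J|}$ would allow us to enlarge $H$ to $H\cup J$.

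The indicator of the piece is its measure times $\iota a$, so (15) applies to it. The final remainder has measure below $2^{-\ell}$, and by (14) it contributes at most $2^{-\ell/2}$. Negative parts are subadditive, so the total is at most $2\cdot4^{-\ell}+2^{-\ell/2}$. This proves (18).

**Step 4: low rank.** We may assume that $Z$ has rank exactly $R\ge1$. Choose rows $b_1,\dots,b_R$ of $Z$ that span a parallelepiped of maximum volume. By Cramer's rule, row $\omega$ equals $\sum_jc_j(\omega)b_j$ with $|c_j(\omega)|\le1$.

Partition $[-1,1]^R$ into at most $(3/\eta)^R$ cells of side at most $\eta$. This partitions the rows into classes $A$. Choose a row $b_A$ from each nonempty class. Then

$$Z=\sum_A\mathbf 1_A\otimes b_A+\sum_{j=1}^Ra_j\otimes b_j,\qquad\|a_j\|_\infty\le\eta.$$

All rows take values in $[0,1]$. By (18), $\Lambda$ is at least $-2^{1-\ell/2}$ on each term of the first sum. By (14), it is at least $-\eta$ on each term of the second. ∎

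## Appendix B. Proof of Lemma 5

Let $\mathcal C\subseteq\mathbb F_q^k$ consist of the evaluations of polynomials of degree less than $t$ at $k$ distinct points. Then $|\mathcal C|=q^t$, and every nonzero vector of $\mathcal C^\perp$ has at least $t+1$ nonzero entries.

Split the variables into $k$ groups of size $q^{5t}$. Independently for each $c$, let $\Gamma_c$ contain one uniform variable from each group, and put $\mathcal C_c=b_c+\mathcal C$ with $b_c$ uniform in $\mathbb F_q^k$.

A fixed $z$ satisfies each constraint independently with probability $1/M$. So (a) fails with probability at most $q^m/m!$, which tends to zero as $q\to\infty$.

**Expansion.** Fix $w\le2d$ constraints, and reveal their $kw$ variables one at a time. Each repeats an earlier one with conditional probability at most $2d/q^{5t}\le q^{-4t}$. The probability of at least $tw/4$ repeats is therefore at most $2^{kw}q^{-kw}$. The union bound over all such sets is at most $\sum_{w\ge1}(2^kq^{-t})^w$, which also tends to zero.

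Fix a system for which neither failure occurs. A variable that occurs $a\ge2$ times accounts for $a-1\ge a/2$ repeats. Thus:

> (∗) Among any $w\le2d$ constraints, at most $tw/2$ variable occurrences belong to variables that occur more than once.

**Construction of $\pi$.** For $\lambda=(\lambda_c)_c\in(\mathcal C^\perp)^M$, let $|\lambda|$ count the nonzero $\lambda_c$. Define linear maps $u$ and $v$ by

$$\langle u(\lambda),z\rangle=\sum_c\langle\lambda_c,z_{\Gamma_c}\rangle,\qquad v(\lambda)=\sum_c\langle\lambda_c,b_c\rangle.$$

A nonzero coefficient on a variable that occurs only once cannot cancel. So (∗) gives

$$|\mathrm{supp}\,u(\lambda)|\ge(t+1-t/2)|\lambda|\ge|\lambda|\qquad\text{whenever }|\lambda|\le2d.\tag{19}$$

In particular, $u$ is injective on $\{\lambda:|\lambda|\le d\}$. Define $\hat\pi(u(\lambda))=\zeta^{v(\lambda)}$ for $|\lambda|\le d$, and set all other Fourier coefficients to zero. Then $|\hat\pi|\le1$. The symmetry $\lambda\mapsto-\lambda$ shows that $\pi$ is real.

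For $|J|\le d$, put $\mathcal V_J=\{\lambda:|\lambda|\le d,\ \mathrm{supp}\,u(\lambda)\subseteq J\}$. This is a linear subspace: a sum of two members has weight at most $2d$, and hence at most $|J|\le d$ by (19). Since $u$ is injective on $\mathcal V_J$, the equations

$$\langle u(\lambda),z\rangle=v(\lambda)\qquad(\lambda\in\mathcal V_J)$$

define a nonempty affine subspace of $\mathbb F_q^J$. The uniform distribution on it has exactly the Fourier coefficients of $\pi_J$. Thus $\pi$ is $d$-local.

Finally, take $J=\Gamma_c$, and suppose that some $\lambda\in\mathcal V_J$ uses $w\ge1$ constraints other than $c$. Apply (∗) to these constraints together with $c$. At least $(t+1)w-t(w+1)/2\ge1$ of their nonzero coefficients lie on variables that occur only once. Such a variable is outside $\Gamma_c$ and lies in the support of $u(\lambda)$, a contradiction. So $\mathcal V_J$ consists exactly of the $\lambda$ supported on $c$, and the affine subspace is $b_c+\mathcal C$. This proves (b). ∎

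## References

K.-M. Aigner, S. Denzler, F. Liers, S. Pokutta, and K. Sharma. Scenario reduction for distributionally robust optimization. arXiv:2503.11484, 2025.

A. Bazzi, S. Fiorini, S. Pokutta, and O. Svensson. No small linear program approximates vertex cover within a factor $2-\epsilon$. In *FOCS*, 2015.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

A. Ben-Tal, A. Nemirovski, and C. Roos. Robust solutions of uncertain quadratic and conic-quadratic problems. *SIAM Journal on Optimization*, 13, 2002.

A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.

A. Ben-Tal, S. Bhadra, C. Bhattacharyya, and A. Nemirovski. Efficient methods for robust classification under uncertainty in kernel matrices. *Journal of Machine Learning Research*, 13:2923–2954, 2012.

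A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, and Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In *SODA*, 2012.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). In *FOCS*, 2012.

M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.

S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. In *FOCS*, 2013.

N. Couellan and S. Jan. Feature uncertainty bounding schemes for large robust nonlinear SVM classifiers. arXiv:1706.09795, 2017.

Y. Fei, D. Minzer, and S. Wang. Multi-pass streaming lower bounds for approximating Max-Cut. In *FOCS*, 2025.

U. Feige and S. Jozeph. Demand queries with preprocessing. In *ICALP*, 2014.

U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43, 1996.

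E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*. Birkhäuser, 2000.

M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 2016.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *Journal of the American Mathematical Society*, 37, 2024.

N. Keller, N. Lifshitz, and O. Marcus. Sharp hypercontractivity for global functions. Preprint, 2023.

P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.

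G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *FOCS*, 2008.

A. A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.
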